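# An Elementary Proof of the Weak Convergence of Metropolis and Heat-Bath Chains to Langevin Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Metropolis and heat-bath chains on $\mathbb{R}^d$ which propose a small Gaussian change in one randomly chosen coordinate, for an energy with bounded Lipschitz gradient. Gelfand and Mitter showed that their interpolations converge weakly to Langevin diffusions. We give a short proof, common to both methods, by comparing the chain with a random walk that ignores the energy. No diffusion approximation theorem, tightness criterion, or central limit theorem is used. The proof allows any initial distribution and any positive continuous temperature schedule. It gives a coupling under which the convergence holds in probability, uniformly on bounded time intervals. We also restore a factor $d$ missing from the time scale in the original statement.

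**Key Words.** Metropolis method, heat-bath method, simulated annealing, Langevin diffusion, coupling.

## 1. Introduction

A Gibbs distribution on $\mathbb{R}^d$ can be sampled, or annealed, either with a Markov chain that accepts and rejects random moves or with a Langevin diffusion. Gelfand and Mitter (Ref. 1) proved that the two procedures agree in the limit of small moves, and that the heat-bath chain then runs at half the speed of the Metropolis chain. They estimate the drift, the covariance matrix, and a square root of that matrix, and then apply a general limit theorem of Kushner (Ref. 2).

Related limits have since been proved in three ways. Choi (Ref. 3) treats a continuous-time variant through convergence of generators on a core, relying on the semigroup theory of Ref. 4. Mattingly, Pillai, and Stuart (Ref. 5) and Pillai, Stuart, and Thiéry (Ref. 6) observe that the limit is a continuous function of its driving noise. This reduces the problem to an invariance principle for a martingale with state-dependent increments. Closest to the present work are Bou-Rabee and Vanden-Eijnden (Ref. 7) and especially Gao, Kirkpatrick, Marzuola, Mattingly, and Newhall (Ref. 8). They generate the proposals from the increments of a Wiener process and compare the chain with the diffusion by Gronwall's inequality. Their chains move all coordinates at once and accept nearly every proposal. The chains of Ref. 1 move one coordinate at a time, and the heat-bath chain rejects about half of its proposals however small they are.

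In this paper, we subtract from the chain a random walk which uses the same proposals and the same uniform variables, but decides as if the energy were constant. The two decisions rarely differ. Consequently, the difference of the two processes has negligible fluctuations, and only its mean has to be computed. The walk itself can be written exactly as a Wiener process, with each coordinate read on a clock that obeys the law of large numbers. Thus the covariance of the chain is never computed, no functional limit theorem is needed, and one calculation serves both methods.

Several ingredients are not new. The Gronwall comparison is the idea of Refs. 5–8. Finding the drift by expanding the acceptance probability and using the symmetry of the proposal is a familiar device; see, for example, Ref. 9. Random changes of time are classical (Ref. 10). Our contribution is the choice of comparison walk, with its embedding, which lets these ingredients prove the whole theorem.

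Section 2 defines the chains, states the theorem and its annealing version, and explains the time scale. Section 3 contains the proofs.

## 2. Main Results and Discussion

Let $U:\mathbb{R}^d\to\mathbb{R}$ be the energy, $T>0$ the temperature, $k_B$ the Boltzmann constant, and $\beta=1/(k_BT)$. A move from $x$ to $y$ is accepted with probability

$$s(x,y)=g\big(\beta[U(y)-U(x)]\big),$$

where

$$g(u)=e^{-\max(u,0)}\quad\text{(Metropolis)},\qquad g(u)=\frac{1}{1+e^{u}}\quad\text{(heat bath)}.$$

Fix $\epsilon>0$. For $k\ge0$, let $I_k$ be uniform on $\{1,\dots,d\}$, let $Z_k$ be normal with mean $0$ and variance $\epsilon$, and let $\Theta_k$ be uniform on $[0,1]$. These variables and the initial state $X_0$ are mutually independent. Write $e_1,\dots,e_d$ for the coordinate vectors and $1(\cdot)$ for an indicator. The chain of Ref. 1 is given by $X_0^\epsilon=X_0$ and

$$X^\epsilon_{k+1}=X^\epsilon_k+\xi_k\,1\big(\Theta_k\le s(X^\epsilon_k,X^\epsilon_k+\xi_k)\big),\qquad \xi_k=Z_ke_{I_k}. \tag{1}$$

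We let $d$ steps take time $\epsilon$, and so define

$$x^\epsilon(t)=X^\epsilon_{\lfloor t/h\rfloor},\qquad h=\epsilon/d. \tag{2}$$

The paths of $x^\epsilon(\cdot)$ belong to the Skorohod space $D^d[0,\infty)$ of right-continuous $\mathbb{R}^d$-valued functions with left limits. Our only hypothesis is that of Ref. 1:

(A) $U$ is of class $C^1$, with a bounded and Lipschitz gradient $\nabla U$.

**Theorem 2.1.** Let (A) hold, and let $X_0$ have any distribution. For either method, the chains (1) can be constructed on one probability space, together with a standard $d$-dimensional Wiener process $w(\cdot)$ independent of $X_0$, so that for every $\tau>0$

$$\sup_{0\le t\le\tau}|x^\epsilon(t)-x(t)|\to0\quad\text{in probability, as }\epsilon\to0. \tag{3}$$

Here, $x(\cdot)$ is nonanticipative with respect to $w(\cdot)$, starts at $X_0$, and solves:

(a) in the Metropolis case,

$$dx(t)=-\frac{\nabla U(x(t))}{2k_BT}\,dt+dw(t); \tag{4}$$

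(b) in the heat-bath case,

$$dx(t)=-\frac{\nabla U(x(t))}{4k_BT}\,dt+\frac1{\sqrt2}\,dw(t). \tag{5}$$

In particular, $x^\epsilon(\cdot)\to x(\cdot)$ weakly in $D^d[0,\infty)$.

The last assertion is Theorem 2.1 of Ref. 1, with one necessary correction. That paper interpolates with time step $\epsilon$ instead of $\epsilon/d$, because the factor $1/d$ in its transition density (6) is dropped in the proofs of its Lemmas 3.2 and 3.3. For $d=1$, nothing changes. For $d\ge2$, the statement cannot hold as printed. Indeed, take the Metropolis chain with $U=0$ and $X_0=0$. Then

$$E|X^\epsilon_{\lfloor1/\epsilon\rfloor}|^2\le1<d=E|w(1)|^2,$$

and second moments cannot increase in a weak limit.

Theorem 2.1 also settles the interpolation with step $\epsilon$. That process is $x^\epsilon(t/d)$, so its limit is $x(t/d)$: the drift is divided by $d$ and the noise coefficient by $\sqrt d$. The Metropolis limit is already stated with these factors in Ref. 3.

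Both limits are time changes of the Langevin diffusion

$$dy(t)=-\nabla U(y(t))\,dt+\sqrt{2k_BT}\,dw(t),\qquad y(0)=X_0.$$

By Brownian scaling, the solution of (4) has the law of $y(\beta t/2)$, and that of (5) has the law of $y(\beta t/4)$. The proof shows where the ratio of speeds comes from. Each speed is proportional to $g(0)$, the probability of accepting a move which leaves the energy unchanged.

The extension to annealing, which is indicated in Ref. 1, follows from the same argument.

**Corollary 2.1.** Let (A) hold, and let $T(\cdot)$ be positive and continuous on $[0,\infty)$. If step $k$ of (1) uses the temperature $T(kh)$, then the conclusions of Theorem 2.1 hold with $T(t)$ in place of $T$ in (4) and (5).

As in Ref. 1, these results concern bounded time intervals. They do not assert that the annealing chain approaches the global minima of $U$.

## 3. Proof of Theorem 2.1

Besides the strong law of large numbers and Picard iteration, we use two textbook inequalities.

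*Doob's inequality.* If $M_n=\sum_{k<n}\eta_k$ is a square-integrable martingale in $\mathbb{R}^d$, then $E\max_{n\le m}|M_n|^2\le4\sum_{k<m}E|\eta_k|^2$.

*Gronwall's inequality.* If $f$ is bounded and measurable on $[0,\tau]$, and $f(t)\le\delta+L\int_0^tf(r)\,dr$ there with $\delta,L\ge0$, then $f(t)\le\delta e^{Lt}$.

Fix $\tau>0$ and let $0<\epsilon\le1$. We write $O(v)$ for a quantity of norm at most $Cv$, where $C$ depends only on $d$, $\tau$, the constants in (A), and an upper bound for $\beta$. Put

$$a=g(0),\qquad b(x)=-(a\beta/2)\nabla U(x).$$

Thus $a=1$ for the Metropolis method and $a=1/2$ for the heat-bath method. Equations (4) and (5) both read

$$x(t)=X_0+\int_0^tb(x(r))\,dr+\sqrt a\,w(t). \tag{6}$$

The comparison walk is obtained by replacing $s$ with $a$ in (1):

$$S^\epsilon_n=\sum_{k<n}\xi_k\,1(\Theta_k\le a).$$

We begin by comparing the two acceptance probabilities.

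**Lemma 3.1.** Let $c=1$ for the Metropolis method and $c=0$ for the heat-bath method. Under (A), for all $x,z\in\mathbb{R}^d$,

$$s(x,x+z)-a=O(|z|), \tag{7}$$

$$s(x,x+z)-a=b(x)\cdot z-c\,|b(x)\cdot z|+O(|z|^2). \tag{8}$$

**Proof.** Let $u=\beta[U(x+z)-U(x)]$. By (A),

$$u=O(|z|),\qquad -au/2=b(x)\cdot z+O(|z|^2). \tag{9}$$

Since $g$ is Lipschitz, (7) follows. The functions $e^{-v}$ on $[0,\infty)$ and $1/(1+e^v)$ on $\mathbb{R}$ have bounded second derivatives. Hence, for every real $u$,

$$e^{-\max(u,0)}=1-\frac u2-\frac{|u|}2+O(u^2),\qquad \frac1{1+e^u}=\frac12-\frac u4+O(u^2).$$

In both cases, $g(u)-a=-au/2-c\,|au/2|+O(u^2)$. Substituting (9) gives (8). □

The next lemma says that the chain is the walk plus the drift, up to a small error.

**Lemma 3.2.** Under (A), the remainder

$$R^\epsilon_n=X^\epsilon_n-X_0-S^\epsilon_n-h\sum_{k<n}b(X^\epsilon_k)$$

satisfies $E\max_{n\le\tau/h}|R^\epsilon_n|^2=O(\epsilon^{1/2})$.

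**Proof.** We have $X_n^\epsilon-X_0-S_n^\epsilon=\sum_{k<n}D_k$, where

$$D_k=\xi_k\big[1\big(\Theta_k\le s(X^\epsilon_k,X^\epsilon_k+\xi_k)\big)-1(\Theta_k\le a)\big].$$

Let $E_k$ denote expectation given $X_0$ and all $(\xi_j,\Theta_j)$ with $j<k$, and write $x=X_k^\epsilon$. The proposal $\xi_k$ is independent of these variables and symmetric. Its covariance matrix is $h$ times the identity, and $E|\xi_k|^3=O(\epsilon^{3/2})$. Integrating first over $\Theta_k$, we obtain

$$E_kD_k=E_k\big\{\xi_k\,[s(x,x+\xi_k)-a]\big\}=h\,b(x)+O(\epsilon^{3/2}), \tag{10}$$

$$E_k|D_k|^2=E_k\big\{|\xi_k|^2\,|s(x,x+\xi_k)-a|\big\}=O(\epsilon^{3/2}). \tag{11}$$

Here, (10) follows from (8), because $\xi_k|b(x)\cdot\xi_k|$ is odd in $\xi_k$ and so has mean zero. Estimate (11) follows from (7).

Let $M_n=\sum_{k<n}(D_k-E_kD_k)$. By (10), $R^\epsilon_n=M_n+O(\epsilon^{1/2})$ for $n\le\tau/h$. By (11) and Doob's inequality,

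$$E\max_{n\le\tau/h}|M_n|^2\le4(\tau/h)\,O(\epsilon^{3/2})=O(\epsilon^{1/2}).\qquad\square$$

So far, only the joint distribution of the variables in (1) has mattered. We now choose them so that the walk follows a Wiener path.

**Lemma 3.3.** The variables in (1) can be constructed for all $\epsilon$ on one probability space, together with a standard $d$-dimensional Wiener process $w(\cdot)$ independent of $X_0$, so that for every $\tau>0$

$$\sup_{t\le\tau}\big|S^\epsilon_{\lfloor t/h\rfloor}-\sqrt a\,w(t)\big|\to0\quad\text{almost surely, as }\epsilon\to0.$$

**Proof.** Take $X_0$, $\{I_k\}$, $\{\Theta_k\}$, and standard scalar Wiener processes $B_0,B_1,\dots,B_d$, all mutually independent and the same for every $\epsilon$. Give step $k$ the label $I_k$ if $\Theta_k\le a$, and the label $0$ otherwise. Let $N_j(n)$ count the steps $k<n$ with label $j$. If step $k$ has label $j$, let $Z_k$ be the next unused increment of $B_j$:

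$$Z_k=B_j\big(\epsilon N_j(k)+\epsilon\big)-B_j\big(\epsilon N_j(k)\big).$$

No increment is used twice. Hence, conditionally on $X_0$, $\{I_k\}$, and $\{\Theta_k\}$, the $Z_k$ are independent and normal with mean $0$ and variance $\epsilon$. This is the joint distribution required in (1).

For $1\le i\le d$, the $i$th coordinate of $S_n^\epsilon$ is the sum of those $Z_k$, $k<n$, with label $i$. This sum telescopes:

$$S^\epsilon_{n,i}=B_i\big(\epsilon N_i(n)\big).$$

The labels are independent, and each equals $i$ with probability $a/d$. By the strong law, almost surely $N_i(n)/n\to a/d$, and therefore

$$\epsilon N_i(\lfloor t/h\rfloor)\to at,\qquad t\ge0.$$

These functions of $t$ are monotone and their limit is continuous, so the convergence is uniform on $[0,\tau]$. Since $B_i$ is uniformly continuous on bounded intervals, $S^\epsilon_{\lfloor t/h\rfloor,i}\to B_i(at)$ uniformly on $[0,\tau]$. Set $w_i(t)=B_i(at)/\sqrt a$. □

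**Proof of Theorem 2.1.** Use the construction of Lemma 3.3, and let $L$ be a Lipschitz constant for $b$. For each continuous path of $w(\cdot)$, Picard iteration gives the unique continuous solution $x(\cdot)$ of (6). It also shows that $x(t)$ is a measurable function of $X_0$ and $\{w(r):r\le t\}$, so $x(\cdot)$ is nonanticipative.

For $t\le\tau$ and $n=\lfloor t/h\rfloor$, the definition of $R^\epsilon_n$ reads

$$x^\epsilon(t)=X_0+\int_0^{nh}b(x^\epsilon(r))\,dr+S^\epsilon_n+R^\epsilon_n. \tag{12}$$

Subtracting (6) gives

$$|x^\epsilon(t)-x(t)|\le\delta_\epsilon+L\int_0^t|x^\epsilon(r)-x(r)|\,dr,$$

where

$$\delta_\epsilon=\max_{n\le\tau/h}|R^\epsilon_n|+\sup_{t\le\tau}\big|S^\epsilon_{\lfloor t/h\rfloor}-\sqrt a\,w(t)\big|+h\sup|b|.$$

By Lemmas 3.2 and 3.3, $\delta_\epsilon\to0$ in probability. Gronwall's inequality bounds the supremum in (3) by $\delta_\epsilon e^{L\tau}$, which proves (3).

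Finally, the Skorohod distance between $x^\epsilon(\cdot)$ and $x(\cdot)$ is at most $\sup_{t\le\tau}|x^\epsilon(t)-x(t)|+e^{-\tau}$ for every $\tau$; take the identity time change in its definition (Ref. 4, Section 3.5). This distance therefore tends to zero in probability, and weak convergence follows. □

**Proof of Corollary 2.1.** Put $\beta(t)=1/(k_BT(t))$ and $b(t,x)=-(a\beta(t)/2)\nabla U(x)$. On $[0,\tau]$, the function $\beta(\cdot)$ is bounded and has a modulus of continuity $\omega(\cdot)$. Thus Lemma 3.1 holds uniformly over the steps concerned, and Lemma 3.2 holds with $b(kh,X_k^\epsilon)$ in place of $b(X_k^\epsilon)$. Lemma 3.3 does not involve the temperature.

Equation (12), with integrand $b(r,x^\epsilon(r))$, now holds up to an error of at most $\tau\,\omega(h)\sup|\nabla U|$, which tends to zero. Add this error to $\delta_\epsilon$. Since $b(t,\cdot)$ is bounded and Lipschitz uniformly for $t\le\tau$, the rest of the proof is unchanged. □
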